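\documentclass[runningheads]{llncs}
\usepackage{amssymb, amsmath}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\la}{\lambda}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\tbv}{\tilde{\mathbf{v}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]

\begin{document}

\title{A Deterministic Proof of the Multi-Slice Clustering Theorem
for $3$-order Tensor Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Deterministic Proof of the Multi-Slice Clustering Theorem}
\institute{}

\maketitle

\begin{abstract}
The multi-slice clustering (MSC) of Andriantsiory, Ben Geloun and Lebbah gives
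a score to each slice of a $3$-order tensor. Their main theorem states that,
with high probability, pairwise similar slices have close scores. Its proof
goes through the Tracy-Widom law and a concentration inequality. We prove the
theorem in a few lines, using only the triangle and Cauchy-Schwarz
inequalities. The bound obtained is stronger, holds for every realization of
the data, and needs no assumption on the noise or on the signal strength.
\end{abstract}

\section{Introduction}

Take a group of patients, measure the same markers on each of them, and repeat
the measurements at several dates. The outcome is a $3$-order tensor
\cite{Kolda}, and each patient corresponds to one matrix slice of it.
Clustering such data means finding the patients, markers and dates that behave
alike.

Several methods address this task. Feizi et al.\ \cite{Feizi} extract a
bicluster of trajectories of prescribed size, and Wang and Zeng \cite{Wang} fit
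a block model with a given number of clusters in each mode. Andriantsiory,
Ben Geloun and Lebbah \cite{MSC} replaced these inputs by a single threshold
$\epsilon$. Their method, the MSC, builds a similarity matrix between slices
and selects a cluster from its row sums. They later extended it to several
clusters \cite{DBSCAN,MCAM}.

The stopping rule of the MSC comes from the main theorem of \cite{MSC}
(theorem 3.1 there), which bounds the difference between two row sums inside a
cluster. The only earlier proof that we know is the original one; \cite{DBSCAN}
quotes the theorem and builds on it. That proof splits the difference into the
contributions of the slices inside and outside the cluster. The Cauchy-Schwarz
inequality turns the second contribution into a weighted sum of top eigenvalues
of Wishart matrices. Most of the work lies in a separate lemma on this sum,
which combines the Tracy-Widom limit \cite{Johnstone}, a gamma approximation of
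that limit \cite{Vlok}, and a Hoeffding-type inequality \cite{Vershynin}.

In this note, we show that this lemma can be removed, with nothing put in its
place. The splitting, the estimate inside the cluster and the use of
Cauchy-Schwarz are taken from \cite{MSC}. Our contribution is an observation on
the last step. The eigenvalues in the sum have been divided by their maximum,
so each is at most $1$, and the hypothesis on $\epsilon$ makes their weights
add up to at most $1$. The sum is therefore at most $1$ whatever the noise,
which is already better than the bound that the lemma is meant to provide.

Section \ref{pbm} fixes the notation and the model. Section \ref{method} states
the deterministic bound and deduces the theorem of \cite{MSC}. Section
\ref{examples} tests the bound and its hypothesis on examples, and section
\ref{ccl} concludes. The remaining proofs are in the supplementary material
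after the references. Section \ref{app:main} and the two lines following
corollary \ref{cor} form the complete proof of the main theorem.

\section{Problem formulation}\label{pbm}

\noindent{\bf Notation --}
We write $[n]=\{1,\dots,n\}$. Vectors are in boldface, $\|\bx\|_2$ is the
euclidean norm, $M^t$ is the transpose of $M$, and $\log$ is the natural
logarithm. The data form a nonzero tensor
$\cT\in\R^{m_1\times m_2\times m_3}$, with slices
$T_i=\cT(i,:,:)\in\R^{m_2\times m_3}$ for $i\in[m_1]$. The other two modes are
treated by permuting the indices.

The model considered in \cite{MSC} is
\begin{equation}\label{model}
\cT=\gamma\,\bw\otimes\bu\otimes\bv+\cZ ,
\end{equation}
where $\gamma>0$, the vectors $\bw,\bu,\bv$ have unit norm, and $\cZ$ has
independent standard normal entries. The number
$\mu=(\sqrt{m_2-1}+\sqrt{m_3})^2$ gives the typical size of the top eigenvalue
of $T_i^tT_i$ for a slice of pure noise. We need \eqref{model} and $\mu$ only
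to compare our statements with those of \cite{MSC}.

\section{Method}\label{method}

\noindent{\bf Multi-slice clustering --}
We recall the construction of \cite{MSC}. For $i\in[m_1]$, let
$\underline{\la}_i\ge0$ be the largest eigenvalue of $T_i^tT_i$, with a unit
eigenvector $\tbv_i$, and let $\la=\max_i\underline{\la}_i>0$. Put
\begin{equation}\label{defs}
\bx_i=\frac{\underline{\la}_i}{\la}\,\tbv_i ,\qquad
c_{ij}=|\langle\bx_i,\bx_j\rangle| ,\qquad
d_i=\sum_{j\in[m_1]}c_{ij} .
\end{equation}
The choice of $\la$ gives
\begin{equation}\label{ball}
\|\bx_i\|_2\le1\quad\text{and}\quad 0\le c_{ij}\le1
\qquad\text{for all } i,j\in[m_1].
\end{equation}

\begin{defn}[$\epsilon$-cluster]\label{def}
Let $\epsilon>0$. A set $J_1\subsetneq[m_1]$ is an $\epsilon$-cluster if its
slices are pairwise $\epsilon$-similar, that is, if
$c_{ij}\ge1-\epsilon/2$ for all $i,j\in J_1$. We write $l=|J_1|$ and
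$k=m_1-l$.
\end{defn}

This is the standing assumption on $J_1$ in \cite{MSC}. It is made just before
the main theorem and is used in the first step of its proof. Proposition
\ref{prop:needed} below shows that the theorem is false without it.

Our strategy is to compare rows $i$ and $n$ of the matrix $(c_{ij})$ entry by
entry. In a column of the cluster, both entries are within $\epsilon/2$ of $1$.
In any other column, they differ by at most $\sqrt\epsilon$, because $\bx_i$ is
that close to $\pm\bx_n$.

\begin{thm}\label{thm}
Let $\cT$ be any nonzero tensor and $J_1$ an $\epsilon$-cluster. For all
$i,n\in J_1$,
\begin{equation}\label{det}
|d_i-d_n|\;\le\;\sum_{j\in[m_1]}|c_{ij}-c_{nj}|
\;\le\; l\,\frac{\epsilon}{2}+k\sqrt{\epsilon}.
\end{equation}
\end{thm}
\begin{proof}
See section \ref{app:main} of the supplementary material.
\end{proof}

\begin{cor}[Main theorem of \cite{MSC}]\label{cor}
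Let $\cT$ be random and let $J_1$ be an $\epsilon$-cluster with
$\sqrt\epsilon\le1/(m_1-l)$. There is a constant $c_1>0$, namely $c_1=1$, such
that, with probability at least $1-e(m_1-l)^{-c_1}$,
\begin{equation}\label{msc}
|d_i-d_n|\le l\,\frac{\epsilon}{2}+\sqrt{\log(m_1-l)}
\qquad\text{for all } i,n\in J_1 .
\end{equation}
\end{cor}
\begin{proof}
If $k\ge3$, then $k\sqrt\epsilon\le1\le\sqrt{\log k}$, and \eqref{det} gives
\eqref{msc} for every realization. If $k\le2$, then $1-e/k<0$ and there is
nothing to prove. \qed
\end{proof}

The statement in \cite{MSC} also assumes the model \eqref{model} and
$\la=\Omega(\mu)$. We have used neither. Since \eqref{det} holds for each
realization, it makes no difference whether $J_1$ is chosen from the data, or
is fixed in advance and we condition on its being an $\epsilon$-cluster.

The next statement is not needed for corollary \ref{cor}. It shows that nothing
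depends on the choice $c_1=1$, or on allowing $i=j$ in definition \ref{def}.

\begin{prop}\label{prop:conv}
Assume only that $c_{ij}\ge1-\epsilon/2$ for distinct $i,j\in J_1$, and that
$\sqrt\epsilon\le1/k$. If $k\ge2$, then \eqref{msc} holds for every
realization. Consequently, corollary \ref{cor} holds with every $c_1>0$.
\end{prop}
\begin{proof}
See section \ref{app:conv} of the supplementary material.
\end{proof}

\section{Examples}\label{examples}

\subsection{Size of the bound}

The simulations of \cite{MSC} use $m_1=50$, $l=10$ and $\epsilon=0.0006$. For
these values, the right-hand side of \eqref{msc} is about $1.92$, and that of
\eqref{det} is about $0.98$.

For general data, \eqref{det} is close to optimal. Take $l,m_3\ge2$,
$\epsilon\le1$, and $\theta\in(0,\pi/2)$ with $\cos\theta=1-\epsilon/2$. With
$\be_1,\be_2\in\R^{m_3}$ orthonormal, set
\[
\bx_1=\be_1,\qquad
\bx_2=\dots=\bx_l=\cos\theta\,\be_1+\sin\theta\,\be_2,\qquad
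\bx_j=\be_2\quad(j>l).
\]
These vectors arise in \eqref{defs} from the slices $T_j=\bu\bx_j^t$. The set
$[l]$ is an $\epsilon$-cluster, and
\[
d_2-d_1=(l-2)\frac{\epsilon}{2}+k\sqrt{\epsilon-\epsilon^2/4}.
\]
The ratio of this number to the right-hand side of \eqref{det} tends to $1$ as
$\epsilon\to0$.

\subsection{Role of the similarity assumption}

In \cite{MSC}, the symbol $J_1$ also denotes the support of $\bw$. One may ask
whether \eqref{msc} holds for this support under the two conditions
$\sqrt\epsilon\le1/k$ and $\la=\Omega(\mu)$ alone. It does not, even when $\bw$
is constant on its support.

\begin{prop}\label{prop:needed}
Fix $m_2,m_3,k\ge1$ and unit vectors $\bu,\bv$. In the model \eqref{model},
take $m_1=l+k$, $\gamma=\sqrt l$, and $\bw$ equal to $1/\sqrt l$ on $[l]$ and
to $0$ elsewhere. As $l\to\infty$, both $\la$ and $|d_1-d_2|$ tend to infinity
in probability.
\end{prop}
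\begin{proof}
See section \ref{app:needed} of the supplementary material.
\end{proof}

Given any $c_1>0$, fix $k$ with $ek^{-c_1}<1$, and take $J_1=[l]$ and
$\epsilon=1/l$. Then $\sqrt\epsilon\le1/k$ for $l\ge k^2$, and
$\la/\mu\to\infty$ in probability. The right-hand side of \eqref{msc} stays
equal to $1/2+\sqrt{\log k}$, so the probability of \eqref{msc} tends to $0$
and falls below $1-ek^{-c_1}$. The similarity assumption is thus part of the
theorem, whichever proof is used.

\section{Conclusion and future work}\label{ccl}

The main theorem of the MSC follows from an inequality on vectors in the unit
ball. The term $\sqrt{\log(m_1-l)}$ can be replaced by
$(m_1-l)\sqrt\epsilon\le1$, and the resulting bound never fails. The middle sum
in \eqref{det} is also the quantity that \cite{DBSCAN} estimates in order to
choose its neighborhood radius, so that estimate is deterministic as well.

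The noise does matter for the separation between the cluster and the other
slices. This is the subject of a second theorem in \cite{MSC}, which we have
not treated. It would be interesting to test whether the tighter threshold
\eqref{det} improves the output of the algorithm.

\begin{thebibliography}{9}

\bibitem{MSC}
Andriantsiory, D.F., Ben Geloun, J., Lebbah, M.:
Multi-slice clustering for 3-order tensor data. arXiv:2109.10803 (2021)

\bibitem{DBSCAN}
Andriantsiory, D.F., Ben Geloun, J., Lebbah, M.:
DBSCAN of multi-slice clustering for third-order tensors.
arXiv:2303.07768 (2023)

\bibitem{MCAM}
Andriantsiory, D.F., Ben Geloun, J., Lebbah, M.:
Multiway clustering of 3-order tensor via affinity matrix.
arXiv:2303.07757 (2023)

\bibitem{Feizi}
Feizi, S., Javadi, H., Tse, D.: Tensor biclustering.
In: Advances in Neural Information Processing Systems 30 (2017)

\bibitem{Johnstone}
Johnstone, I.M.: On the distribution of the largest eigenvalue in principal
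components analysis. Annals of Statistics \textbf{29}(2), 295--327 (2001)

\bibitem{Kolda}
Kolda, T.G., Bader, B.W.: Tensor decompositions and applications.
SIAM Review \textbf{51}(3), 455--500 (2009)

\bibitem{Vershynin}
Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices.
arXiv:1011.3027 (2010)

\bibitem{Vlok}
Vlok, J.D., Olivier, J.C.: Analytic approximation to the largest eigenvalue
distribution of a white Wishart matrix. IET Communications \textbf{6} (2012)

\bibitem{Wang}
Wang, M., Zeng, Y.: Multiway clustering via tensor block models.
arXiv:1906.03807 (2019)

\end{thebibliography}

\newpage
\appendix

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\section{Proofs of the statements}

\subsection{Proof of theorem \ref{thm}}\label{app:main}

\begin{proof}
Let $i,n\in J_1$ be distinct. Replacing $\bx_n$ by $-\bx_n$ changes no
similarity, so we may assume that $\langle\bx_i,\bx_n\rangle=c_{in}$. By
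\eqref{ball} and definition \ref{def},
\begin{equation}\label{close}
\|\bx_i-\bx_n\|_2^2=\|\bx_i\|_2^2+\|\bx_n\|_2^2-2c_{in}
\le2-2(1-\epsilon/2)=\epsilon .
\end{equation}
For each of the $l$ indices $j\in J_1$, both $c_{ij}$ and $c_{nj}$ lie in
$[1-\epsilon/2,1]$, hence $|c_{ij}-c_{nj}|\le\epsilon/2$. For each of the $k$
other indices, the triangle and Cauchy-Schwarz inequalities give
\begin{equation}\label{out}
|c_{ij}-c_{nj}|\le|\langle\bx_i-\bx_n,\bx_j\rangle|
\le\|\bx_i-\bx_n\|_2\,\|\bx_j\|_2\le\sqrt\epsilon .
\end{equation}
Summing over $j$ yields \eqref{det}. \qed
\end{proof}

\subsection{Proof of proposition \ref{prop:conv}}\label{app:conv}

\begin{proof}
Take distinct $i,n\in J_1$, choose the sign as above, and put
$r=\|\bx_i-\bx_n\|_2$. Inequality \eqref{close} still applies, so
$r\le\sqrt\epsilon\le1/k$. The two columns $j=i$ and $j=n$ together contribute
$c_{ii}-c_{nn}$ to $d_i-d_n$, and
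\[
|c_{ii}-c_{nn}|\le(1-c_{ii})+(1-c_{nn})=2-2c_{in}-r^2\le\epsilon-r^2 .
\]
Each of the $l-2$ other columns of $J_1$ contributes at most $\epsilon/2$ in
absolute value. By \eqref{out}, each column outside $J_1$ contributes at most
$r$. Hence
\[
|d_i-d_n|\le l\,\frac{\epsilon}{2}+kr-r^2 .
\]
For $k\ge3$, we have $kr\le1\le\sqrt{\log k}$. For $k=2$, we have $r\le1/2$, so
$2r-r^2\le3/4<\sqrt{\log2}$. This proves \eqref{msc} for $k\ge2$. For $k=1$,
the probability bound in corollary \ref{cor} equals $1-e<0$ for every $c_1$.
\qed
\end{proof}

\subsection{Proof of proposition \ref{prop:needed}}\label{app:needed}

\begin{proof}
The first $l$ slices are independent copies of $\bu\bv^t$ plus a standard
Gaussian matrix, and this law does not depend on $l$. We may therefore build
all the tensors from one infinite sequence $T_1,T_2,\dots$ of such copies and
one set of $k$ noise slices. All limits below are almost sure.

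Put $\by_j=\underline{\la}_j\tbv_j$, so that
$\la^2c_{ij}=|\langle\by_i,\by_j\rangle|$. The top eigenvalue is almost surely
simple, so $\by_j$ is well defined up to sign. Along the infinite sequence, the
variables $\underline{\la}_j=\|\by_j\|_2$ are i.i.d., have unbounded support,
and have a finite second moment. It follows that $\la\to\infty$ and
$\la^2/l\to0$.

Let $h(\by)=\E\,|\langle\by,\by_3\rangle|$ for $\by\in\R^{m_3}$. Conditionally
on $T_1$ and $T_2$, the strong law of large numbers gives
\[
\frac{\la^2d_i}{l}\longrightarrow h(\by_i),\qquad i=1,2 ,
\]
because the $k$ noise columns and the columns $j=1,2$ add only a fixed finite
amount to $\la^2d_i$.

If $\by\ne0$, then $\langle\by,\by_3\rangle\ne0$ whenever $T_3$ is close enough
to $\bu\by^t$. This has positive probability, so $h(\by)>0$. The map
$T_1\mapsto h(\by_1)$ is thus positive and homogeneous of degree $2$. Each of
its level sets meets every ray from the origin at most once, and so has
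Lebesgue measure zero. Since $T_1$ has a density and is independent of $T_2$,
we get $h(\by_1)\ne h(\by_2)$ almost surely. Therefore
\[
|d_1-d_2|=\frac{l}{\la^2}\Big(|h(\by_1)-h(\by_2)|+o(1)\Big)
\longrightarrow\infty ,
\]
as claimed. \qed
\end{proof}

\end{document}
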